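# The limit of the Rényi divergence estimators: unimodal density estimation without tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rényi divergence estimators of Koenker and Mizera impose a concavity constraint that weakens as the exponent $\alpha$ decreases. In the limit only convexity of the level sets remains, a constraint under which maximum likelihood has no solution. We show that the estimators nevertheless converge as $\alpha\to-\infty$, for every data set whose convex hull has interior points in $\mathbb R^d$. The limit is an affine equivariant histogram on nested polytopes that requires neither a bandwidth nor a mode. Under independent sampling it is strongly $L_1$-consistent at every quasi-concave density, in every dimension.

We also prove an $L_1$ oracle inequality that holds for all negative exponents simultaneously, up to a term of order $(1-\alpha)^{-1/2}$. Under an integrability condition on the volumes of the level sets, which admits power tails and poles, the limit estimator attains the minimax rate $n^{-2/(d+5)}$ for $d=1,2$, and attains it within a logarithmic factor for $d=3$. For $d\ge4$ our upper bound is $n^{-1/(d+1)}\sqrt{\log n}$, which does not match our lower bound.

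## 1. Introduction

The estimator of Grenander (1956) is a histogram that chooses its own bins. Birgé (1989) showed that its $L_1$ risk at a decreasing density is comparable to that of the best histogram for that density. It does, however, need to be told where the mode is. On the line this can be repaired by selecting the mode from the data, as in Birgé (1997), or by minimum distance methods, as in Baraud, Halconruy, and Maillard (2022).

In $\mathbb R^d$ a natural counterpart of unimodality is *quasi-concavity*, the convexity of all upper level sets. The likelihood is unbounded over this class, and the class is not convex even when the mode is fixed. Sager (1982) studied maximum likelihood under restrictions on the contours. Hartigan (1987) and Tsybakov (1997) estimated a single convex contour. Polonik (1995, 1998) assembled excess mass estimates of all contours into a density estimate, the silhouette, and obtained its consistency and rates governed by metric entropy. Convex contours estimated one level at a time need not be nested, so the silhouette need not be quasi-concave. Pavlides and Wellner (2012) extended the Grenander estimator in another direction, one that requires a given origin and axes.

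Koenker and Mizera (2010, 2018) approached quasi-concavity through a scale of convex programs. Let $X=(X_1,\dots,X_n)$ have empirical measure $Q$ and convex hull $K$, always assumed to have interior points. Let $\mathcal K$ be the cone of nonnegative continuous convex functions on $K$, and write $Qg=\int g\,dQ$. For $\alpha<0$ put
$$r=\frac1{1-\alpha}\in(0,1).$$
Their primal problem is
$$(P_\alpha)\qquad \min\Big\{Qg-\frac1{1-r}\int_K g^{1-r}\,dx\ \Big|\ g\in\mathcal K\Big\}.$$
Its solution $\hat g_\alpha$ gives the estimate $\hat f_\alpha=\hat g_\alpha^{-r}$ on $K$, with $\hat f_\alpha=0$ elsewhere. This estimate is $s$-concave for $s=\alpha-1$.

The 2010 paper points to quasi-concavity as the limiting form of these constraints, but confines its analysis to $\alpha>0$. The 2018 paper computes estimates with negative exponents and asks for their asymptotic theory. The consistency results of Han and Wellner (2016) require $\alpha>1-1/d$. Doss and Wellner (2016) show that for $\alpha<0$ the corresponding maximum likelihood estimator fails to exist, even on the line.

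One might therefore expect $\hat f_\alpha$ to degenerate as $\alpha\to-\infty$, so that $\alpha$ would have to be tuned like a bandwidth. We prove that this does not happen.

* For fixed data, $\hat f_\alpha$ converges to a quasi-concave step function $\hat f_{-\infty}$, which has a direct construction (Theorem 1).
* For samples from any density, the whole family $\{\hat f_\alpha:-\infty\le\alpha<0\}$ obeys a single oracle inequality of Birgé's type. The only term that depends on $\alpha$ decreases to zero as $\alpha\to-\infty$ (Theorems 2 and 3).
* A sequence of negative exponents gives consistency at every quasi-concave density if and only if it tends to $-\infty$. It may do so at any speed, and may equal $-\infty$ throughout (Theorem 4).
* Under an integrability condition on the level sets, $\hat f_{-\infty}$ is minimax rate optimal for $d\le2$, and is so up to a logarithm for $d=3$ (Theorem 5).

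The usual argument for a minimum contrast estimator compares the objective at the estimate with its value at the truth. This is of little use here. The criterion involves the enormous power $f^{-1/r}$ of the density, which is typically not integrable, and the true density need not be feasible for any $\alpha$. We use instead a martingale coupling between the estimate and the data.

Throughout, $|A|$ is Lebesgue measure and $\|\cdot\|$ is the $L_1$ norm. The measure with density $f$ is $P_f$, and $C$ denotes constants depending only on $d$. At $\alpha=-\infty$ we set $r=0$. All proofs are in the Appendix.

## 2. The Dual and Its Limit

For $y\in[0,\infty)^n$, let $g_y$ be the largest convex function on $K$ with $g_y(X_i)\le y_i$ for all $i$. Let $\mathcal G$ be the set of these polyhedral functions. We write the dual constraint in the form
$$\mathcal F=\Big\{f\in L_1(K)\ \Big|\ f\ge0,\ \int\varphi f\,dx\le Q\varphi\ \text{ for all }\varphi\in\mathcal K\Big\},$$
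and call $\varphi\in\mathcal K$ *tight* for $f$ when equality holds.

Koenker and Mizera (2018) use a version of the constraint that forces unit mass. For negative $\alpha$, some mass can be lost on the set where $\hat g_\alpha$ vanishes, as Section 5.1 shows, so we establish directly what we need. Let $\eta$ be the largest fraction of the observations lying on one hyperplane. For a sample from a density, $\eta=d/n$ almost surely.

**Proposition 1.** *For $\alpha<0$, the problem $(P_\alpha)$ has a unique solution $\hat g_\alpha$, and $\hat g_\alpha\in\mathcal G$. Moreover $\hat f_\alpha\in\mathcal F$, the function $\hat g_\alpha$ is tight for $\hat f_\alpha$, and $1-\eta\le\int\hat f_\alpha\le1$.*

Rescaling to unit mass thus moves the estimate by at most $\eta$ in $L_1$, and affects none of the rates below.

The Rényi criterion $\int_K f^\alpha$ penalizes small values of $f$, ever more severely as $\alpha$ decreases. This suggests making the smallest value as large as possible, then the next smallest, and so on. Start with $f_0=0$ and $K_1=K$, and put
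$$b_j=\max\{b\mid f_{j-1}+b1_{K_j}\in\mathcal F\},\qquad f_j=f_{j-1}+b_j1_{K_j}.\tag{1}$$
Let $K_{j+1}$ be the set of common zeros of the functions tight for $f_j$, and stop when $|K_{j+1}|=0$. The zero set of a nonnegative convex function is convex, so quasi-concavity appears without being imposed.

Call $f\in\mathcal F$ *saturated* if, up to null sets, it takes finitely many values, and for each such value $c$ the set $\{x\in K\mid f(x)\le c\}$ equals $\{\varphi>0\}$ for some $\varphi$ tight for $f$.

**Theorem 1.** *Up to null sets, $\mathcal F$ has exactly one saturated element, $\hat f_{-\infty}$. The construction (1) stops after $J\le n-d$ steps and gives*
$$\hat f_{-\infty}=\sum_{j=1}^J b_j1_{K_j},$$
*where $b_j>0$ and $K_1\supset\dots\supset K_J$ are polytopes with vertices among the observations. Furthermore,*
$$\lim_{\alpha\to-\infty}\|\hat f_\alpha-\hat f_{-\infty}\|=0 .$$

Uniqueness implies affine equivariance, and the mass bounds of Proposition 1 carry over to the limit. Each increment is the value of a convex program in $n$ variables,
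$$b_j=\min\Big\{\frac1n\sum_i y_i-\int g_yf_{j-1}\,dx\ \Big|\ y\ge0,\ \int_{K_j}g_y\,dx\ge1\Big\},$$
because $g_y(x)$ is concave in $y$. On the line only the $2n$ constraints given by $(x-X_i)_+$ and $(X_i-x)_+$ need to be checked.

The construction has a counterpart in the allocation of network bandwidth. There (1) is the progressive filling that produces a max-min fair allocation, and saturation is the bottleneck condition; see Bertsekas and Gallager (1992). Mo and Walrand (2000) showed that allocations maximizing power utilities converge to the max-min fair one. In Theorem 1 the points of $K$ play the part of the users, and the convex functions that of the links.

## 3. Comparison with Step Densities

Membership in $\mathcal F$ means that the mass of $\hat f_\alpha$ can be moved to the observations by a martingale. Tightness of $\hat g_\alpha$ means that this move preserves the conditional mean of $\hat g_\alpha$. When $r$ is small, a slight decrease in $\hat f_\alpha$ corresponds to a huge increase in $\hat g_\alpha$, so mass rarely leaves an upper level set of the estimate. Jensen's inequality can then be applied inside all the level sets at once.

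**Proposition 2.** *For every $\alpha<0$ there is a function $u$ with $0\le u\le\hat f_\alpha$ and $\int(\hat f_\alpha-u)\le\sqrt r$ that has the following properties. It takes finitely many positive values $c_1<\dots<c_L$, and the sets $U_l=\{u\ge c_l\}$ are compact and convex. For any closed convex functions $\gamma_l:U_l\to[0,1]$, the function $h=\max_l\gamma_l1_{U_l}$ satisfies*
$$\int hu\,dx\le Qh+\sqrt r .\tag{2}$$

We would like $h$ to indicate the set where the estimate is too large. Convexity of the $\gamma_l$ rules this out, but a substitute costs only a factor $d+1$. For compact convex sets $U,S$ and $x\in U$, define
$$\gamma_{U,S}(x)=\min\{t\in[0,1]\mid x\in(1-t)(U\cap S)+tU\},$$
with $\gamma_{U,S}\equiv1$ if $U\cap S=\emptyset$.

**Proposition 3.** *The function $\gamma_{U,S}$ is closed and convex, vanishes on $U\cap S$, and satisfies*
$$\int_U\gamma_{U,S}\,dx\ge\frac{|U\setminus S|}{d+1}.$$
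*If $U'\subset U$ and $S'\subset S$, then $\gamma_{U',S'}\ge\gamma_{U,S}$ on $U'$.*

Let $\mathcal S_k$ be the set of probability densities of the form
$$f=\sum_{j=1}^k(\lambda_j-\lambda_{j-1})1_{S_j},\qquad 0=\lambda_0<\lambda_1<\dots<\lambda_k,$$
where $S_1\supseteq\dots\supseteq S_k$ are arbitrary compact convex sets. Put $\lambda_{k+1}=\infty$ and $S_{k+1}=\emptyset$. We associate three classes of sets with such an $f$.

* For $0\le j\le k$, the class $\mathcal D_j$ consists of the sets $U\setminus(A\cup S_{j+1})$, where $A\subset U$ are compact convex sets, possibly empty, and $\lambda_j|U|\le1$.
* The class $\mathcal A$ consists of the unions of one member from each of $\mathcal D_0,\dots,\mathcal D_k$.
* The class $\mathcal B$ consists of the Borel sets $B$ such that, for every $m\ge0$, there are $D_0,\dots,D_m,T\in\mathcal A$ with
$$\bigcup_{i=0}^m D_i\subset B\subset T\cup\bigcup_{i=0}^m D_i,\qquad P_f(T)\le2^{-m}.\tag{3}$$

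Thus a member of $\mathcal B$ is described to accuracy $2^{-m}$ by $O(km)$ convex sets. Define
$$\Delta_f(Q)=\sup_{B\in\mathcal B}\,(Q-P_f)(B).$$

**Theorem 2.** *For every data set whose hull has interior points, every $k\ge1$, every $f\in\mathcal S_k$ and every $\alpha\in[-\infty,0)$,*
$$\|\hat f_\alpha-f\|\le4(d+1)\Delta_f(Q)+(4d+6)\sqrt r+\eta .$$

Like the lemma of Marshall (1970) for the Grenander estimator, this inequality is deterministic. Its form is that of the bounds for the minimum distance estimators of Yatracos (1985) and Devroye and Lugosi (2001). Those estimators are designed to minimize a discrepancy, whereas $\hat f_\alpha$ is computed without reference to $k$ or $\mathcal B$.

## 4. Consistency and Rates

A *$\delta$-bracket* for a measure $\mu$ is a pair of Borel sets $L\subset V$ with $\mu(V\setminus L)\le\delta$. It covers the sets lying between $L$ and $V$. Put
$$\rho(k,n)=\begin{cases}k^{(d+1)/4}\,n^{-1/2}&\text{for }d=1,2,\\ k\,n^{-1/2}\log^2n&\text{for }d=3,\\ k\,n^{-2/(d+1)}\log n&\text{for }d\ge4.\end{cases}$$
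The next bounds do not depend on the heights of the steps, or on the sizes and shapes of the level sets. Expectations of suprema are understood as outer expectations.

**Proposition 4.** *Let $f\in\mathcal S_k$ and $0<\delta\le1$. The class $\mathcal B$ is covered by at most $e^{H(\delta)}$ $\delta$-brackets for $P_f$, where*
$$H(\delta)=\begin{cases}Ck\log^2(e/\delta)&\text{for }d=1,\\ C\,(k\log(e/\delta))^{(d+1)/2}\,\delta^{-(d-1)/2}&\text{for }d\ge2.\end{cases}$$
*If $Q$ is the empirical measure of $n\ge d+1$ independent observations from $f$, then $E\Delta_f(Q)\le C\rho(k,n)$.*

From now on the observations are independent with density $p$, and $n\ge d+1$. Write $e_k(p)=\inf\{\|p-f\|\mid f\in\mathcal S_k\}$.

**Theorem 3.** *For every density $p$ on $\mathbb R^d$, quasi-concave or not,*
$$E\sup_{-\infty\le\alpha<0}\Big(\|\hat f_\alpha-p\|-\frac{4d+6}{\sqrt{1-\alpha}}\Big)\le\inf_{k\ge1}\big\{(2d+3)\,e_k(p)+C\rho(k,n)\big\}.$$
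*In particular, the right side bounds $E\|\hat f_{-\infty}-p\|$.*

The supremum is inside the expectation, so the exponent may be chosen after inspecting the fits, as Koenker and Mizera (2018) recommend. Consistency needs no condition on moments, boundedness or continuity.

**Theorem 4.** *Let $\alpha_n\in[-\infty,0)$ be a deterministic sequence. If $\alpha_n\to-\infty$, then for every quasi-concave density $p$,*
$$\sup_{-\infty\le\alpha\le\alpha_n}\|\hat f_\alpha-p\|\to0\quad\text{almost surely}.$$
*If $\alpha_n\not\to-\infty$, there is a $p\in\mathcal S_2$ for which $\|\hat f_{\alpha_n}-p\|$ does not tend to zero in probability.*

Uniform rates require some restriction, as they already do for decreasing densities (Birgé, 1987). We use the affine invariant quantity
$$\Lambda(p)=\Big(\int_0^\infty\sqrt{|\{p\ge\lambda\}|/\lambda}\ d\lambda\Big)^2 .$$
Since $\lambda|\{p\ge\lambda\}|\le1$, we always have $\Lambda(p)\ge1$.

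**Proposition 5.** *If $p$ is quasi-concave, then $e_k(p)\to0$ and $e_k(p)\le2\Lambda(p)/(k+1)$.*

**Theorem 5.** *If $p$ is quasi-concave and $\Lambda(p)\le\Lambda<\infty$, then*
$$E\sup_{-\infty\le\alpha\le-n}\|\hat f_\alpha-p\|\le C\begin{cases}\Lambda^{1/3}\,n^{-1/3}&\text{for }d=1,\\ \Lambda^{3/7}\,n^{-2/7}&\text{for }d=2,\\ \Lambda^{1/2}\,n^{-1/4}\log n&\text{for }d=3,\\ \Lambda^{1/2}\,n^{-1/(d+1)}\sqrt{\log n}&\text{for }d\ge4.\end{cases}$$
*For every $d$ and every $\Lambda\ge9$, the maximal $L_1$ risk of any estimator over this class of densities is at least $C^{-1}n^{-2/(d+5)}$.*

The exponent $2/7$ is familiar from the estimation of one regular convex contour in the plane (Tsybakov, 1997), and the lower bound is a standard Assouad argument. We include it to show that the upper bounds have the right order for $d\le2$, and the right power of $n$ for $d=3$.

## 5. Some Examples

**5.1. Five observations.** Take the data $-1,0,0,0,1$. The cone $\mathcal G$ is generated by $x_+$, $(-x)_+$, $1+x$ and $1-x$. For $\alpha<-2$, the function $\frac{2-r}5|x|^{-r}$ on $[-1,1]$ satisfies the four constraints, the first two with equality. These are the first order conditions for $(P_\alpha)$, so this function is $\hat f_\alpha$. Its mass is $2(2-r)/(5(1-r))<1$. As $\alpha\to-\infty$ the pole disappears, leaving $\hat f_{-\infty}=\frac25 1_{[-1,1]}$.

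**5.2. Bounded densities.** Suppose that $p\le M$ and that $p$ vanishes outside a set of volume $v$. Split the integral defining $\Lambda$ at $1/v$, and apply the Cauchy–Schwarz inequality to the upper part. This gives
$$\Lambda(p)\le\big(2+\sqrt{\log(Mv)}\big)^2.\tag{4}$$
For unimodal $p$ on the line, Theorem 5 then yields the order $(\log(1+Mv)/n)^{1/3}$. This is the order that Birgé (1987, 1989) obtained with the mode known.

**5.3. Heavy tails and poles.** Since $|\{p\ge\lambda\}|\le\lambda^{-a}\int p^a$, the quantity $\Lambda(p)$ is finite whenever $\int p^a<\infty$ for one $a\in(0,1)$ and one $a>1$. Theorem 5 therefore covers the multivariate $t$ densities with any positive degrees of freedom. It also covers densities proportional to $|x|^{-b}(1+|x|)^{b-d-\nu}$, for $0\le b<d$, $\nu>0$ and any norm $|\cdot|$.

**5.4. Finitely many steps.** If $p\in\mathcal S_k$ for a fixed $k$, Theorem 3 gives $\hat f_{-\infty}$ the rate $n^{-1/2}$ for $d\le2$, although in the plane the contours are arbitrary unknown convex curves. For $d\ge3$ it gives $n^{-2/(d+1)}$ up to logarithms. That is the minimax rate for recovering a single convex body from uniformly distributed points; see Brunel (2018).

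## 6. Conclusion

The scale of Rényi estimators has a well defined end point, a histogram on nested polytopes that estimates every quasi-concave density consistently. Along the way the exponent does not behave like a bandwidth: our $L_1$ risk bound never deteriorates as $\alpha$ decreases, even when $\alpha$ is chosen from the data.

Several questions are not settled here. For $d\ge4$ we do not know whether the gap in Theorem 5 is due to the estimator or to its analysis. We do not claim that the term $(1-\alpha)^{-1/2}$ is sharp. Finally, the estimator has been reduced to finite dimensional convex programs, but an efficient implementation of (1) for $d\ge2$ remains to be developed.

## Appendix A. Proofs

We use two standard facts. First, if $\varphi\in\mathcal K$ and $y_i=\varphi(X_i)$, then $\bar\varphi=g_y$ satisfies $\bar\varphi\ge\varphi$, with equality at the observations. Second, each $g_y$ is affine on the simplices of a triangulation of $K$ whose vertices are observations $X_i$ with $g_y(X_i)=y_i$.

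**Proof of Proposition 1.** The function
$$y\mapsto\frac1n\sum_iy_i-\frac1{1-r}\int_K g_y^{1-r}$$
is continuous on $[0,\infty)^n$. It tends to infinity with $y$, because $g_y\le\max_iy_i$, and so it has a minimizer $y$. Replacing $\varphi$ by $\bar\varphi$ does not increase the objective of $(P_\alpha)$, and $Qg_y\le n^{-1}\sum y_i$. Hence $\hat g=g_y$ solves $(P_\alpha)$. Uniqueness follows from strict concavity of $t^{1-r}$.

For $\varphi\in\mathcal K$ and $\tau>0$, optimality gives
$$Q\varphi\ge\int_K\frac{(\hat g+\tau\varphi)^{1-r}-\hat g^{1-r}}{\tau(1-r)}.$$
Monotone convergence as $\tau\downarrow0$ shows that $\hat f=\hat g^{-r}\in\mathcal F$. In particular $\int\hat f\le1$. Differentiating the objective along the ray through $\hat g$ shows that $\hat g$ is tight.

Subtracting the constraint for $(\hat g-t)_+$ from the equality for $\hat g$ gives $\int\min(\hat g,t)\hat f\ge Q\min(\hat g,t)$. Divide by $t$ and let $t\downarrow0$ to get $\int\hat f\ge Q\{\hat g>0\}$. The set $\{\hat g=0\}$ is convex, and it is null because $\hat f$ is integrable. It therefore lies in a hyperplane. ∎

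**Proof of Theorem 1.** *Finitely many constraints.* Fix a triangulation of $K$ with vertices among the observations. The members of $\mathcal K$ that are affine on its simplices form a polyhedral cone, when parametrized by their values at the vertices. This cone is finitely generated. Let $\Phi$ be the finite set of generators of all these cones, scaled to have maximum one.

Every member of $\mathcal G$ is a nonnegative combination of the generators for one triangulation. Since $\bar\varphi\ge\varphi$ and $Q\bar\varphi=Q\varphi$, the constraints with $\varphi\in\Phi$ suffice to define $\mathcal F$.

*Construction.* Each $\varphi\in\Phi$ has $Q\varphi>0$, so $b_1>0$, and every $f_j$ with $j\ge1$ is positive on $K$. If $\varphi$ is tight for $f_j$, then
$$\int\bar\varphi f_j\le Q\bar\varphi=Q\varphi=\int\varphi f_j,$$
so $\varphi=\bar\varphi\in\mathcal G$. It is then a nonnegative combination of tight members of $\Phi$. Consequently $K_{j+1}=\{\varphi_j=0\}$, where $\varphi_j$ is the sum of the members of $\Phi$ tight for $f_j$. Being tight, $\varphi_j$ belongs to $\mathcal G$, so $K_{j+1}$ is the convex hull of the observations it contains.

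Suppose $|K_j|>0$. The functions tight for $f_{j-1}$ vanish on $K_j$, and the other constraints in $\Phi$ are slack, so $b_j>0$. The constraint for $\varphi=1$ makes $b_j$ finite. Tight functions stay tight, and by maximality of $b_j$ some member of $\Phi$ that is not identically zero on $K_j$ becomes tight. Thus $K_{j+1}\subsetneq K_j$, and at least one observation is lost at each step. A polytope of positive volume needs $d+1$ vertices, so $J\le n-d$.

Each $\varphi_j$ is tight for $f_J$, and $\{\varphi_j>0\}=K\setminus K_{j+1}$ agrees almost everywhere with $\{x\in K\mid f_J\le b_1+\dots+b_j\}$. Hence $f_J$ is saturated.

*Uniqueness.* Suppose that saturated $f$ and $f'$ differ on a set of positive measure. Let $c$ be the least value that $\min(f,f')$ takes on a non-null subset of $\{f\ne f'\}$. By symmetry, assume $f=c<f'$ on a non-null set. Minimality of $c$ gives $f'\ge f$ almost everywhere on $\{f\le c\}$. Take $\varphi$ tight for $f$ with $\{\varphi>0\}=\{f\le c\}$. Then $\int\varphi f'>\int\varphi f=Q\varphi$, contradicting $f'\in\mathcal F$.

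*Convergence.* Take any sequence $\alpha\to-\infty$. After passing to a subsequence, we may write
$$\hat g_\alpha=\sum_{\varphi\in\Phi'}\theta_\varphi\varphi,\qquad\theta_\varphi=\theta_\varphi(\alpha)>0,$$
where $\Phi'$ is a fixed set of generators for a fixed triangulation. We may also assume that the ordering of the $\theta_\varphi$ is fixed and that $\theta_\varphi^{-r}\to c_\varphi\in[0,\infty]$. Since $\hat g_\alpha$ is tight for $\hat f_\alpha$, so is every $\varphi\in\Phi'$.

On the interior of a simplex $\Sigma$ of the triangulation, each member of $\Phi'$ is either positive throughout or identically zero, and at least one is positive. Among the positive ones let $\varphi$ have the largest coefficient. Then $\theta_\varphi\varphi\le\hat g_\alpha\le N\theta_\varphi$ on $\Sigma$, where $N$ is the cardinality of $\Phi'$. Hence
$$N^{-r}\theta_\varphi^{-r}\le\hat f_\alpha\le\theta_\varphi^{-r}\varphi^{-r}\quad\text{on }\Sigma .$$
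The left inequality and $\int\hat f_\alpha\le1$ show that $c_\varphi<\infty$. For $r\le1/2$ we have $\varphi^{-r}\le\varphi^{-1/2}$, which is integrable on $\Sigma$ because $\varphi$ is affine there. By dominated convergence, $\hat f_\alpha$ tends in $L_1$ to
$$f(x)=\min\{c_\varphi\mid\varphi\in\Phi',\ \varphi(x)>0\}.$$
This limit lies in $\mathcal F$, and all members of $\Phi'$ are tight for it. The sum of those with $c_\varphi\le c$ is positive exactly on $\{f\le c\}$. Thus $f$ is saturated and equals $\hat f_{-\infty}$. As the initial sequence was arbitrary, the theorem follows. ∎

**Proof of Proposition 2.** We omit the subscript $\alpha$.

*A coupling.* This step is a finite version of the theorem of Strassen (1965). Let $\Pi$ be the set of measurable maps $\pi$ from $K$ to the probability vectors in $\mathbb R^n$ that satisfy $\sum_i\pi_i(x)X_i=x$ almost everywhere. It is convex and weak* compact in $L_\infty(K)^n$. Hence $W=\{\int\pi\hat f\mid\pi\in\Pi\}$ is a compact convex subset of $\mathbb R^n$.

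Suppose that no $w\in W$ has all coordinates at most $1/n$. Strict separation then gives $y\ge0$ with $y^\top w>n^{-1}\sum y_i$ for all $w\in W$. But barycentric coordinates in a triangulation for $g_y$ give a $\pi\in\Pi$ with $y^\top\pi=g_y$, and $\int g_y\hat f\le Qg_y\le n^{-1}\sum y_i$. This contradiction shows that some $\pi\in\Pi$ satisfies
$$\int\pi_i\hat f\le1/n\quad\text{for all }i.\tag{5}$$
By Jensen's inequality, $\sum_i\pi_i(x)\hat g(X_i)\ge\hat g(x)$. By (5), the integral of the left side against $\hat f$ is at most $Q\hat g=\int\hat g\hat f$. Since $\hat f>0$ on $K$,
$$\sum_i\pi_i(x)\hat g(X_i)=\hat g(x)\quad\text{almost everywhere on }K.\tag{6}$$

*Jensen's inequality inside a level set.* Fix an interior point $x$ of $K$ at which (6) and the barycenter identity hold. Let $t>0$, suppose $x\in U=\{\hat g\le t\}$, and let $\gamma:U\to[0,1]$ be convex. We claim that
$$\gamma(x)\le\sum_i\pi_i(x)\,(\gamma1_U)(X_i)+\hat g(x)/t.\tag{7}$$
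We may assume $\gamma(x)>\hat g(x)/t$. Then $\hat g(x)<t$, so $x$ is interior to $U$, and there is an affine $\ell$ with $\ell\le\gamma$ on $U$ and $\ell(x)=\gamma(x)$.

For $z\in K\setminus U$, choose $z'$ between $x$ and $z$ with $\hat g(z')=t$. The convex function $\hat g/t-\ell$ is negative at $x$ and nonnegative at $z'$, so it is positive at $z$. Therefore $\ell\le\gamma1_U+\hat g/t$ on all of $K$. Averaging this at the observations with weights $\pi_i(x)$, and using (6), gives (7).

*Rounding.* Put $\sigma=\sqrt r$. For $a\in[0,\sigma)$, let $u_a$ be $\hat f$ rounded down on $K$ to the grid $\{e^{a+m\sigma}\mid m\in\mathbb Z\}$, with infinite values left unchanged and $u_a=0$ off $K$. Then $\int(\hat f-u_a)\le1-e^{-\sigma}<\sigma$.

If $a$ is uniform on $[0,\sigma)$, then so is $\log(\hat f(x)/u_a(x))$ for almost every $x\in K$. The average over $a$ of $\int_K(u_a/\hat f)^{1/r}\hat f$ is thus at most
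$$\frac1\sigma\int_0^\sigma e^{-v/r}dv\le\frac r\sigma=\sqrt r .$$
Fix an $a$ for which the integral is at most $\sqrt r$. Let $u$ be the minimum of $u_a$ and a grid value so large that $\int(\hat f-u)\le\sqrt r$.

Since $\hat f$ is bounded away from zero on $K$, the function $u$ takes finitely many values. Its level sets are $U_l=\{\hat g\le t_l\}$ with $t_l=c_l^{-1/r}$. For $x\in U_l$ we have $\hat g(x)/t_l\le(u(x)/\hat f(x))^{1/r}$. Applying (7) to each $\gamma_l$ gives
$$h(x)\le\sum_i\pi_i(x)h(X_i)+(u(x)/\hat f(x))^{1/r}$$
almost everywhere on $K$. Integrate against $\hat f$, and use (5) and $u\le\hat f$, to obtain (2). ∎

**Proof of Proposition 3.** Monotonicity is immediate from the definition, and the other claims are trivial if $A=U\cap S$ is empty. Otherwise the compact convex sets $A_t=(1-t)A+tU$ increase continuously from $A$ to $U$, and $\{\gamma_{U,S}\le t\}=A_t$. The identity $\theta A_s+(1-\theta)A_t=A_{\theta s+(1-\theta)t}$ gives convexity.

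Expand $|A_t|$ in mixed volumes of $A$ and $U$. By monotonicity of mixed volumes (Schneider, 2014, Section 5.1), each of them is at most $|U|$, so
$$|A_t|\le(1-t)^d|A|+\big(1-(1-t)^d\big)|U|.$$
Thus $|\{\gamma_{U,S}>t\}|\ge(1-t)^d|U\setminus S|$. Now integrate over $t\in[0,1]$. ∎

**Proof of Theorem 2.** By Theorem 1 it suffices to treat finite $\alpha$. Take $u$ from Proposition 2, and divide its levels into the groups
$$G_j=\{l\mid\lambda_j<c_l\le\lambda_{j+1}\},\qquad0\le j\le k.$$
Empty groups are ignored. For $l\in G_j$ put
$$\gamma_l=\gamma_{U_l,S_{j+1}},\qquad W_l=\{c_l\le u\le\lambda_{j+1}\}\setminus S_{j+1}.$$
We have $\lambda_j|U_l|\le\int u\le1$, and $\{u>\lambda_{j+1}\}$ is a compact convex subset of $U_l$. Hence $W_l\in\mathcal D_j$.

*Selecting levels.* Within a group, the sets $W_l$ decrease with $l$. Let $w_j$ be the volume of the first one in $G_j$. The first sets of different groups are disjoint, and $u>\lambda_j$ on that of $G_j$, so
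$$\sum_j\lambda_jw_j\le1.\tag{8}$$
Give $l\in G_j$ the *rank* $i\ge0$ if $2^{-i-1}w_j<|W_l|\le2^{-i}w_j$, and the rank $\infty$ if $|W_l|=0$. In each group select the first index, and also the last index of each rank. Let $h$ be the maximum of $\gamma_l1_{U_l}$ over the selected indices. Inequality (2) applies to $h$, on taking the zero function at the other indices.

*The function $h$ detects the excess of $u$ over $f$.* If $l\in G_j$, $x\in U_l$ and $\gamma_l(x)>0$, then $x\notin S_{j+1}$, so $f(x)\le\lambda_j<u(x)$. Thus $h$ vanishes off $\{u>f\}$, and
$$\int h(u-f)\,dx=\int_0^\infty\int_{\{f\le\lambda<u\}}h\,dx\,d\lambda.\tag{9}$$
Fix $\lambda\in[\lambda_j,\lambda_{j+1})$ with $\lambda<c_L$, and let $l$ be the least index with $c_l>\lambda$. The inner domain of integration in (9) is $U_l\setminus S_{j+1}$.

If $l$ lies in a group later than $G_j$, it is the first index of that group, and we put $l'=l$. Otherwise $l\in G_j$, and we let $l'$ be the last index of $G_j$ with the same rank as $l$. In that case $|W_{l'}|\ge|W_l|/2$, and the sets $U_l\setminus S_{j+1}$ and $U_{l'}\setminus S_{j+1}$ arise from $W_l$ and $W_{l'}$ by adding the same disjoint set $\{u>\lambda_{j+1}\}\setminus S_{j+1}$.

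In both cases $l'$ is selected, $U_{l'}\subset U_l$, and $|U_{l'}\setminus S_{j+1}|\ge|U_l\setminus S_{j+1}|/2$. By Proposition 3, $h\ge\gamma_{l'}\ge\gamma_{U_{l'},S_{j+1}}$ on $U_{l'}$, and the last function vanishes on $U_{l'}\cap S_{j+1}$. Therefore
$$\int_{U_l\setminus S_{j+1}}h\,dx\ge\frac{|U_{l'}\setminus S_{j+1}|}{d+1}\ge\frac{|\{f\le\lambda<u\}|}{2(d+1)}.$$
Substitution in (9) gives
$$\int(u-f)_+\le2(d+1)\int h(u-f).\tag{10}$$

*The level sets of $h$ belong to $\mathcal B$.* Fix $t\in(0,1)$. The set $B=\{h>t\}$ is the union, over selected $l$, of $E_l=U_l\setminus\{\gamma_l\le t\}$. For $l\in G_j$ the set $E_l$ misses $S_{j+1}$, so $E_l\in\mathcal D_j$.

Given $m\ge0$, define the following members of $\mathcal A$, letting a missing index contribute the empty set:

* $D_0$ is the union of the $E_l$ over the first indices of the groups.
* $D_i$, for $1\le i\le m$, is the union of the $E_l$ over the last indices of rank $i-1$ in each group.
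* $T$ is the union of the $W_l$ over the first indices of rank at least $m$ in each group.

Since $f\le\lambda_j$ off $S_{j+1}$, inequality (8) gives $P_f(T)\le2^{-m}$. Clearly $D_i\subset B$ for all $i$.

To complete the verification of (3), take $x\in E_l$, where $l\in G_j$ has rank at least $m$. If $u(x)\le\lambda_{j+1}$, then $x\in W_l\subset T$. Otherwise $x\in U_{l'}$ for the first index $l'$ of some later group. Monotonicity in Proposition 3 gives $\gamma_{l'}(x)\ge\gamma_l(x)>t$, so $x\in D_0$. Hence $B\in\mathcal B$.

*Conclusion.* Integrating over $t$ gives $(Q-P_f)h\le\Delta_f(Q)$. Together with (2) and (10), this yields
$$\int(\hat f_\alpha-f)_+\le\sqrt r+2(d+1)\big(\Delta_f(Q)+\sqrt r\big).$$
Finally, $\|\hat f_\alpha-f\|=2\int(\hat f_\alpha-f)_++1-\int\hat f_\alpha$, and $1-\int\hat f_\alpha\le\eta$ by Proposition 1. ∎

**Proof of Proposition 4.** We use two published results.

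(a) For $d\ge2$, the convex subsets of a simplex of unit volume are covered by $\exp(C\delta^{-(d-1)/2})$ $\delta$-brackets for Lebesgue measure (Bronshtein, 1976; Dudley, 2014, Section 8.4). The constant is the same for all such simplices, by affine invariance.

(b) For a Vapnik–Chervonenkis class and a measure of mass at most one, there is a set of $O(\delta^{-1}\log(e/\delta))$ points meeting every member of measure greater than $\delta$. The implied constant depends only on the dimension of the class (Haussler and Welzl, 1987).

In the first two steps, $d\ge2$ and $\mu$ is a measure of mass at most one with density at most $\lambda>0$.

*Halfspaces.* This step follows the cutting argument of Clarkson (1988); see also Braverman, Kol, Moran, and Saxena (2019). Write $\tilde x=(1,x)$. Apply (b) to the sets
$$\{x\mid\min_i\theta_i^\top\tilde x<0<\max_i\theta_i^\top\tilde x\},\qquad\theta_0,\dots,\theta_d\in\mathbb R^{d+1},\tag{11}$$
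and add points to the resulting set $Z$ so that it affinely spans $\mathbb R^d$. The hyperplanes $\{\theta\mid\theta^\top\tilde z=0\}$, $z\in Z$, cut $\mathbb R^{d+1}$ into pointed cones, which have at most $2(\#Z)^d$ extreme rays in all.

Any $\theta\ne0$ is a nonnegative combination of generators $\theta_0,\dots,\theta_d$ of extreme rays of one cone. The halfspace $\{\theta^\top\tilde x\ge0\}$ then lies between $\{\min_i\theta_i^\top\tilde x>0\}$ and $\{\max_i\theta_i^\top\tilde x\ge0\}$. Up to a null set, the difference of these two sets is (11). That set misses $Z$, and so has $\mu$-measure at most $\delta$. Taking intersections, we see that all simplices are covered by $\exp(C\log(e/\delta))$ $\delta$-brackets for $\mu$.

*Convex sets of volume at most $1/\lambda$.* Each such compact set $U$ lies in a simplex of volume at most $C/\lambda$. In every bracket $(L,V)$ that covers a simplex of at most this volume, fix one such simplex $\Sigma$. If the bracket covers the simplex containing $U$, then
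$$U\cap\Sigma\subset U\subset(U\cap\Sigma)\cup(V\setminus L).$$
Since $\lambda|\Sigma|\le C$, result (a) provides brackets for the sets $U\cap\Sigma$. Thus the sets $U$ are covered by $\exp(C\delta^{-(d-1)/2})$ $\delta$-brackets for $\mu$.

*The classes $\mathcal A$ and $\mathcal B$.* For $d\ge2$ and $j\ge1$, apply the last step to both $U$ and $A$ in the definition of $\mathcal D_j$. Take $\lambda=\lambda_j$, and take for $\mu$ the restriction of $P_f$ to the complement of $S_{j+1}$. This gives a bound of the same order for $\mathcal D_j$ under $P_f$. The class $\mathcal D_0$ needs only the bracket $(\emptyset,\mathbb R^d\setminus S_1)$. Using accuracy $\delta/(k+1)$ for each $j$, we cover $\mathcal A$ by $\exp(Ck^{(d+1)/2}\delta^{-(d-1)/2})$ $\delta$-brackets.

For $d=1$, a member of $\mathcal A$ is a union of at most $3(k+1)$ intervals. Divide the line into $\lceil6(k+1)/\delta\rceil$ cells of equal $P_f$-mass, and record which cells contain the ordered endpoints. This gives at most $(C/\delta)^{6(k+1)}$ $\delta$-brackets.

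Now take $m=\lceil\log_2(2/\delta)\rceil$ in (3), and bracket each of the $m+2$ sets to accuracy $\delta/(2m+4)$. The union of the lower sets for the $D_i$, and the union of all $m+2$ upper sets, form a $\delta$-bracket for $B$. Counting these brackets gives the stated $H(\delta)$.

*Chaining.* Write $\rho=\rho(k,n)$. We may assume $\rho<1$. Put $M=\lceil\log_2(1/\rho)\rceil$ and $H_i=H(2^{-i})$. For $B\in\mathcal B$, let $V_i$ be the upper set of a $2^{-i}$-bracket covering $B$, with $V_0=\mathbb R^d$. Then
$$(Q-P_f)(B)\le2^{-M}+\sum_{i=1}^M(Q-P_f)(1_{V_i}-1_{V_{i-1}}).$$
The $i$th difference is bounded by one, has second moment at most $3\cdot2^{-i}$, and ranges over at most $e^{2H_i}$ functions. Bernstein's inequality for a finite maximum (van der Vaart, 1998, Lemma 19.33) gives
$$E\Delta_f(Q)\le\rho+C\sum_{i=1}^M\sqrt{2^{-i}H_i/n}+C\sum_{i=1}^MH_i/n .$$

For $d\le2$, the first sum is at most $\rho$ times a convergent series. The second is at most $C\rho^2M^3\,2^{M/2}\le C\rho$.

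For $d\ge3$ we have $M\le C\log n$. If $d=3$, the two sums are at most $CkM^2/\sqrt n$ and $Ck^2M^22^M/n$, and both are at most $C\rho$. If $d\ge4$, the terms of both sums grow geometrically, and
$$H_M/n\le C(k\log n)^{(d+1)/2}\rho^{-(d-1)/2}/n=C\rho.$$
Again both sums are at most $C\rho$. ∎

**Proof of Theorem 3.** Fix $f\in\mathcal S_k$. Couple the observations, independently over $i$, with variables $X_i'$ of density $f$, so that $X_i\ne X_i'$ with probability $\|p-f\|/2$. If $Q'$ is the empirical measure of the $X_i'$, then
$$\Delta_f(Q)\le\Delta_f(Q')+n^{-1}\#\{i\mid X_i\ne X_i'\}.$$
By Proposition 4, $E\Delta_f(Q)\le C\rho(k,n)+\|p-f\|/2$. By Theorem 2, almost surely and for all $\alpha$ at once,
$$\|\hat f_\alpha-p\|-(4d+6)\sqrt r\le\|p-f\|+4(d+1)\Delta_f(Q)+d/n.\tag{12}$$
Take expectations, absorb $d/n$ into $C\rho(k,n)$, and minimize over $f$ and $k$. ∎

**Proof of Theorem 4.** Fix $f\in\mathcal S_k$ and $\delta>0$. Apply the strong law to the upper sets of the finitely many $\delta$-brackets of Proposition 4. This gives $\limsup\Delta_f(Q)\le\delta+\|p-f\|/2$ almost surely. Let $\delta\downarrow0$ and use (12) to obtain
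$$\limsup_n\sup_{\alpha\le\alpha_n}\|\hat f_\alpha-p\|\le(2d+3)\|p-f\|\quad\text{almost surely}.$$
By Proposition 5, proved below, the right side can be made arbitrarily small.

For the converse, let $p$ be proportional to the sum of the indicators of two concentric balls of radii one and two. Suppose that $\alpha_n\ge-M$ along a subsequence, and that the estimates are consistent in probability. Then, for some outcome, a further subsequence converges to $p$ almost everywhere.

Along it $r(M+1)\ge1$, so the functions $\hat f_{\alpha_n}^{-(M+1)}$ are convex, being equal to $\hat g_{\alpha_n}^{r(M+1)}$ on $K$ and to $+\infty$ elsewhere. Hence $p^{-(M+1)}$ satisfies the midpoint convexity inequality for almost every pair of points. The inequality fails when one point is in the inner ball while the other point and the midpoint are in the outer shell. Such pairs have positive measure, a contradiction. ∎

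**Proof of Proposition 5.** Put $V(\lambda)=|\{p\ge\lambda\}|$. Given positive levels $\lambda_1<\dots<\lambda_k$ with $V(\lambda_k)>0$, let $q$ be $p$ rounded down to $\{0,\lambda_1,\dots,\lambda_k\}$. A convex set of finite positive volume is bounded and has null boundary. So $q/\int q$ agrees almost everywhere with a member of $\mathcal S_k$, and $e_k(p)\le2\|p-q\|$. Refining the levels shows that $e_k(p)\to0$.

Now suppose $\Lambda(p)<\infty$. Choose the levels to split $\int_0^\infty\sqrt{V(\lambda)/\lambda}\,d\lambda$ into $k+1$ equal parts. The set $\{x\mid p(x)>0,\ V(p(x))\le v\}$ is a nested union of level sets of volume at most $v$, so it has volume at most $v$. It follows that $V(p)>0$ almost everywhere on $\{p>0\}$, and that $\int_AV(p)^{-1/2}\le2\sqrt{|A|}$ for measurable $A\subset\{p>0\}$.

Since $V(\lambda)/\lambda$ is nonincreasing, almost everywhere on $\{p>0\}$ we have
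$$p-q\le\sqrt{\frac p{V(p)}}\int_q^p\sqrt{\frac{V(\lambda)}\lambda}\,d\lambda\le\sqrt{\frac p{V(p)}}\ \frac{\sqrt{\Lambda(p)}}{k+1}.$$
Moreover,
$$\int_{\{p>0\}}\sqrt{\frac p{V(p)}}\,dx=\int_0^\infty\frac1{2\sqrt\lambda}\int_{\{p\ge\lambda\}}V(p)^{-1/2}\,dx\,d\lambda\le\sqrt{\Lambda(p)}.$$
Thus $\|p-q\|\le\Lambda(p)/(k+1)$. ∎

**Proof of Theorem 5.** For the upper bounds, combine Theorem 3 with Proposition 5. Take $k=\lceil(\Lambda^2n)^{2/(d+5)}\rceil$ for $d\le2$, and $k=\lceil(\Lambda/\rho(1,n))^{1/2}\rceil$ for $d\ge3$. When $\alpha\le-n$, the term depending on $\alpha$ is at most $Cn^{-1/2}$.

For the lower bound, put $m=\lceil n^{1/(d+5)}\rceil$ and $k=m^2$, and write $x=(z,y)\in\mathbb R^{d-1}\times\mathbb R$. Fix a nonzero smooth $\psi$, compactly supported in $(0,1)^{d-1}$, with $0\le\psi\le1$ and Hessian of operator norm at most one. For signs $\omega_{ij}$, with $i\in\{0,\dots,m-1\}^{d-1}$ and $1\le j\le k$, define
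$$\beta_j(z)=\frac1{4k}\sum_i\omega_{ij}\,\psi(mz-i),$$
$$S_j=\{(z,y)\mid z\in[0,1]^{d-1},\ |y-\beta_j(z)|\le d+1-j/k-z^\top z\}.$$
When $d=1$, the variable $z$ is absent, there is a single index $i$, and $\psi=1$.

The Hessian of $\beta_j$ has norm at most $1/4$, so $S_j$ is convex. Since $|\beta_j|\le1/(4k)$, these sets are nested and lie in $S_0=[0,1]^{d-1}\times[-d-1,d+1]$. Their volumes do not depend on $\omega$. Hence, for one constant $a\in[1/(4d+4),1/(2d+2)]$, all the functions
$$p_\omega=a\Big(1_{S_0}+\frac1k\sum_{j=1}^k1_{S_j}\Big)$$
are quasi-concave densities. By (4), $\Lambda(p_\omega)\le(2+\sqrt{\log2})^2<9$.

Changing one of the $m^{d+1}$ signs alters the density by $a/k$ on a set of volume $v=m^{-(d+1)}\int\psi$. These sets are disjoint for different signs, so $\|p_\omega-p_{\omega'}\|$ is $av/k$ times the Hamming distance. For neighboring sign vectors, the $\chi^2$ divergence is at most $av/k^2\le m^{-(d+5)}\le1/n$. By Pinsker's inequality, the laws of the two samples are then within $1/\sqrt2$ in total variation. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the maximal risk from below by an absolute constant times
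$$m^{d+1}\,av/k\ge C^{-1}n^{-2/(d+5)}.\qquad∎$$

## References

Baraud, Y., H. Halconruy, and G. Maillard (2022): "Robust density estimation with the $\mathbb L_1$-loss. Applications to the estimation of a density on the line satisfying a shape constraint," arXiv:2205.10524.

Bertsekas, D., and R. Gallager (1992): *Data Networks*, 2nd ed. Prentice Hall.

Birgé, L. (1987): "Estimating a density under order restrictions: Nonasymptotic minimax risk," *Annals of Statistics*, 15, 995–1012.

——— (1989): "The Grenander estimator: A nonasymptotic approach," *Annals of Statistics*, 17, 1532–1549.

——— (1997): "Estimation of unimodal densities without smoothness assumptions," *Annals of Statistics*, 25, 970–981.

Braverman, M., G. Kol, S. Moran, and R. R. Saxena (2019): "Convex set disjointness, distributed learning of halfspaces, and LP feasibility," arXiv:1909.03547.

Bronshtein, E. M. (1976): "ε-entropy of convex sets and functions," *Siberian Mathematical Journal*, 17, 393–398.

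Brunel, V.-E. (2018): "Methods for estimation of convex sets," *Statistical Science*, 33, 615–632.

Clarkson, K. L. (1988): "A randomized algorithm for closest-point queries," *SIAM Journal on Computing*, 17, 830–847.

Devroye, L., and G. Lugosi (2001): *Combinatorial Methods in Density Estimation*. Springer.

Doss, C. R., and J. A. Wellner (2016): "Global rates of convergence of the MLEs of log-concave and s-concave densities," *Annals of Statistics*, 44, 954–981.

Dudley, R. M. (2014): *Uniform Central Limit Theorems*, 2nd ed. Cambridge University Press.

Grenander, U. (1956): "On the theory of mortality measurement, part II," *Skandinavisk Aktuarietidskrift*, 39, 125–153.

Han, Q., and J. A. Wellner (2016): "Approximation and estimation of s-concave densities via Rényi divergences," *Annals of Statistics*, 44, 1332–1359.

Hartigan, J. A. (1987): "Estimation of a convex density contour in two dimensions," *Journal of the American Statistical Association*, 82, 267–270.

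Haussler, D., and E. Welzl (1987): "ε-nets and simplex range queries," *Discrete and Computational Geometry*, 2, 127–151.

Koenker, R., and I. Mizera (2010): "Quasi-concave density estimation," *Annals of Statistics*, 38, 2998–3027.

——— (2018): "Shape constrained density estimation via penalized Rényi divergence," *Statistical Science*, 33, 510–526; also cemmap working paper CWP54/18.

Marshall, A. W. (1970): "Discussion of Barlow and van Zwet's paper," in *Nonparametric Techniques in Statistical Inference*, ed. by M. L. Puri. Cambridge University Press.

Mo, J., and J. Walrand (2000): "Fair end-to-end window-based congestion control," *IEEE/ACM Transactions on Networking*, 8, 556–567.

Pavlides, M. G., and J. A. Wellner (2012): "Nonparametric estimation of multivariate scale mixtures of uniform densities," *Journal of Multivariate Analysis*, 107, 71–89.

Polonik, W. (1995): "Density estimation under qualitative assumptions in higher dimensions," *Journal of Multivariate Analysis*, 55, 61–81.

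——— (1998): "The silhouette, concentration functions and ML-density estimation under order restrictions," *Annals of Statistics*, 26, 1857–1877.

Sager, T. W. (1982): "Nonparametric maximum likelihood estimation of spatial patterns," *Annals of Statistics*, 10, 1125–1136.

Schneider, R. (2014): *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.

Strassen, V. (1965): "The existence of probability measures with given marginals," *Annals of Mathematical Statistics*, 36, 423–439.

Tsybakov, A. B. (1997): "On nonparametric estimation of density level sets," *Annals of Statistics*, 25, 948–969.

——— (2009): *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. (1998): *Asymptotic Statistics*. Cambridge University Press.

Yatracos, Y. G. (1985): "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Annals of Statistics*, 13, 768–774.
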